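# THE MINIMAX RISK IN THE CAUCHY PROBLEM FOR THE LAPLACE EQUATION ON PLANE DOMAINS

Claude

*Autonomous unpublished manuscript*

A harmonic function in a smooth, finitely connected plane domain vanishes on a part of the boundary made of finitely many arcs and curves. Its normal derivative is observed there in a small white Gaussian noise, and its gradient is bounded in $L_2$ on the remaining part. We find the exact asymptotics of the minimax risk, in terms of a limit Gaussian problem, for every $L_2$-loss supported compactly in the domain and away from the critical points of the harmonic measure. This extends the theorem of Golubev and Khasminskii for a periodic strip. The critical points impose linear constraints on the limit problem and can make the constant oscillate even in a disc. Under the same assumptions, linear estimators are never asymptotically minimax.

*AMS subject classifications:* 62G05, 62G20, 62C20, 35R25.

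*Keywords and phrases:* Cauchy problem, partial boundary data, harmonic measure, exact minimax asymptotics.

## 1 Introduction

Since Hadamard, the Cauchy problem

$$\Delta u=0\ \text{ in }\Omega,\qquad u=0,\quad \partial_\nu u=\varphi\ \text{ on }\Gamma\subset\partial\Omega \tag{1}$$

has been the standard model of instability. If $u$ obeys an a priori bound and the error in $\varphi$ is deterministic, the attainable accuracy in the plane is a power of the noise level, governed by a harmonic measure. This goes back to Carleman (1926); see Alessandrini et al. (2009) and Chen et al. (2023). For the related continuation of holomorphic functions, Akopyan (2016, 2020) obtained sharp inequalities and optimal recovery methods, and Grabovsky & Hovsepyan (2020) obtained exact power laws.

For white noise errors, Golubev & Khasminskii (2001) determined the minimax risk up to a factor $1+o(1)$. Their domain is a periodic strip, the data cover one whole side, and the loss is measured on a parallel line. Later work on exact constants treats adaptation (Cavalier et al. (2004)) and deconvolution (Butucea & Tsybakov (2008)), while Ibragimov (2000) studied extrapolation of entire functions. These exact constants rest on a Fourier or singular basis that diagonalizes the problem. In a general domain, or with partial data, the noise, the constraint and the loss have no common diagonal form, and we know of no exact asymptotics. We obtain them here.

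Let $\Omega\subset\mathbb C$ be a bounded domain whose boundary consists of $p+1$ disjoint $C^\infty$ Jordan curves. The set $\Gamma$ is a disjoint union of $k\ge0$ open arcs, with $2k$ distinct end points, and possibly some entire boundary curves. Both $\Gamma$ and $\Sigma=\partial\Omega\setminus\Gamma$ have positive length. The inner unit normal $\nu$ is regarded as a complex number.

Let $H^2$ be the Hardy space of $\Omega$, with the norm of $L_2(\partial\Omega)$. For a real harmonic $u$ put $f_u=u_x-iu_y$, and let $\mathcal U$ be the space of those $u$ for which $f_u\in H^2$ and $u=0$ on $\Gamma$. On the boundary $\nu f_u=\partial_\nu u+i\partial_su$, so that $\nu f_u=\varphi$ on $\Gamma$. We observe

$$dZ=\sqrt w\,\varphi\,ds+\varepsilon\,dB(s),\qquad s\in\Gamma, \tag{2}$$

where $dB$ is standard white noise. The weight $w$ is a known measurable function on $\partial\Omega$, bounded away from $0$ and $\infty$. Given $D>0$ and a finite measure $\mu\neq0$ with compact support $K\subset\Omega$, define

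$$r_\varepsilon=\inf_{\widehat u}\ \sup\Big\{\mathrm E_u\int(\widehat u-u)^2d\mu:\ u\in\mathcal U,\ \int_\Sigma|\nabla u|^2w\,ds\le D\Big\}.$$

Let $r_\varepsilon^{lin}$ be the same quantity for linear estimators.

Let $h$ be the bounded harmonic function equal to $0$ on $\Gamma$ and to $1$ on $\Sigma$. **Throughout, we assume that $\nabla h\ne0$ on $K$.** This excludes at most $p+k-1$ points of $\Omega$. Put

$$t=\frac12\log\frac{2D}{\varepsilon^2},\qquad c_\varepsilon=\frac{\varepsilon^2}{2t^2}\int\frac{e^{2th}}{|\nabla h|^2}\,d\mu. \tag{3}$$

Theorem 2.1 shows that $r_\varepsilon/c_\varepsilon$ is asymptotically the minimax risk of a Gaussian problem in $H^2$ whose parameters range over a compact set. The strip theorem is a special case. A feature absent from the strip is that each critical point of $h$ restricts the parameter space of the limit problem.

In Section 3 we prove that linear estimators lose a factor bounded away from one. For the strip, Golubev & Khasminskii stated the nonlinearity of the limit estimator without proof. For one arc in a simply connected domain, and for point losses and curves with a nondegenerate maximum of $h$, we reduce the constant to a universal function of one variable. For two arcs on a circle we show that the normalized risk may have no limit. As in the strip, the nonlinear limit risk is not found in closed form.

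The reduction to a limit problem follows the plan of Golubev & Khasminskii, who used the renormalization of Donoho & Low (1992). The multiplier $E_t$ below is the quenching function of Carleman (1926) and Goluzin & Krylov (1933). The treatment of its periods, and the addition of a reflected wave in the lower bound, are modelled on Widom's (1969) work on extremal polynomials.

## 2 Main results

Choose a point $a_j$ inside each of the $p$ holes of $\Omega$. There are real numbers $\omega_j$ and a holomorphic $g_0$ such that $h$ is the real part of

$$g=g_0+\sum_j\omega_j\log(z-a_j).$$

The derivative $g'=h_x-ih_y$ is single-valued. Let $\mathcal C$ be its zero set in $\Omega$. Counted with multiplicity, there are exactly

$$q=p+k-1$$

zeros. Indeed, $dg$ extends by reflection to a meromorphic differential on the double of $\Omega$, which has genus $p$. It has simple poles at the $2k$ end points and, by Hopf's lemma, no zeros on $\partial\Omega$. It therefore has $2p-2+2k$ zeros, half of them in $\Omega$.

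Let $\alpha_j(t)$ be the fractional part of $t\omega_j$, and put

$$E_t=e^{tg_0}\prod_j(z-a_j)^{\lfloor t\omega_j\rfloor},\qquad m_\alpha=\prod_j|z-a_j|^{-2\alpha_j}.$$

Both $E_t$ and $1/E_t$ are bounded and holomorphic, and

$$|E_t|^2=e^{2th}m_{\alpha(t)}. \tag{4}$$

We now describe the limit problem. Its parameter $\sigma=(\alpha,\eta,\lambda)$ consists of $\alpha\in[0,1]^p$, a point $\eta_b$ of the unit circle $\mathbb T$ for each $b\in\mathcal C$, and a probability measure $\lambda$ on $K\times\mathbb T$. With weak convergence for $\lambda$, these triples form a compact metrizable space $\mathcal S$.

Let $V_\eta$ be the set of $F\in H^2$ such that, for every $b\in\mathcal C$,

$$\eta_b^2F^2/g'\ \text{ has at most a simple pole at } b,\text{ with residue}\ge0. \tag{5}$$

We shall see that $V_\eta$ is a real subspace of codimension $q$. Put

$$Q_\alpha(F)=\int_\Sigma|F|^2m_\alpha w\,ds,\qquad I_\alpha(F)=\int_\Gamma|F|^2m_\alpha w\,ds.$$

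The unknown is a function $F\in V_\eta$ with $Q_\alpha(F)\le1$. The real and imaginary parts of $\sqrt{m_\alpha w}\,F$ are observed on $\Gamma$ in independent standard white noises. One estimates

$$A_\sigma F(z,\theta)=\sqrt{m_\alpha(z)}\,\operatorname{Re}(\theta F(z))$$

with squared loss in $L_2(\lambda)$. Denote the minimax and the linear minimax risks by $\rho(\sigma)$ and $\rho^{lin}(\sigma)$.

Finally let $\sigma_t=(\alpha(t),\eta(t),\lambda_t)$, where $\eta_b(t)=E_t(b)/|E_t(b)|$. Here $\lambda_t$ is the law of $(z,\theta_t(z))$, where $z$ has law $\mu_t$ proportional to $e^{2th}|\nabla h|^{-2}\mu$ and $\theta_t=(E_t/g')/|E_t/g'|$.

**Theorem 2.1** *Let $\Omega,\Gamma,w,\mu$ be as in Section 1, with $\nabla h\neq0$ on $K$. Then $\rho$ and $\rho^{lin}$ are continuous and positive on $\mathcal S$, and as $\varepsilon\to0$*

$$r_\varepsilon=(1+o(1))\,c_\varepsilon\,\rho(\sigma_t),\qquad r_\varepsilon^{lin}=(1+o(1))\,c_\varepsilon\,\rho^{lin}(\sigma_t). \tag{6}$$

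The proof needs two statistical lemmas and two analytic ones.

A *Gaussian problem* consists of the following objects:

- a separable real Hilbert space $V$ with squared norm $Q+I$, where the quadratic forms $Q$ and $I$ are both positive on $V\setminus\{0\}$;
- a Hilbert–Schmidt operator $A$ from $V$ to a Hilbert space $\mathcal H$.

One observes $Y(x)=I(v,x)+\xi(x)$, $x\in V$, where $\xi$ is a centred Gaussian process with covariance $I$. One estimates $Av$ under the constraint $Q(v)\le1$. Let $\mathcal I$ be the completion of $V$ with respect to $I$. A linear estimator $LY$ is given by a Hilbert–Schmidt operator $L:\mathcal I\to\mathcal H$, and its risk is $\|Lv-Av\|^2+\|L\|_{HS}^2$.

Until the end of the proof of Theorem 2.1, $\rho(V,A)$ stands for either of the two minimax risks, since the arguments apply to both. It depends on $A$ only through the form $\|Av\|^2$.

**Lemma 2.1**

*(a) If $T:V'\to V$ is linear, $Q(Tv)\le cQ'(v)$ and $I(Tv)\le cI'(v)$, then $\rho(V',AT)\le c\rho(V,A)$.*

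*(b) $\rho(V,A)\le\|A\|_{HS}^2$, and $|\rho(V,A)^{1/2}-\rho(V,A')^{1/2}|\le\|A-A'\|_{HS}$.*

*(c) For every $\delta>0$ there are a finite-dimensional $V_0\subset V$ and an operator $A_0:V_0\to\mathcal H$ such that the $I$-orthogonal projection $P$ onto $V_0$ satisfies*

$$Q(Pv)\le(1+\delta)Q(v),\qquad\|A-A_0P\|_{HS}\le\delta.$$

**Proof** (a) By scaling we may take $c=1$. Then $T$ induces a contraction $C:\mathcal I'\to\mathcal I$. Let $\xi''$ be an independent standard Gaussian process on $\mathcal I$. The process $Y'(C^*x)+\xi''((1-CC^*)^{1/2}x)$ has the law of $Y(x)$ at the parameter $Tv$. Apply an estimator to it and average over $\xi''$. Averaging does not increase the risk, and it preserves linearity.

(b) Let $e_i$ be an orthonormal basis of $\mathcal H$ and $x_i=A^*e_i$. Estimate $\langle Av,e_i\rangle=Q(v,x_i)+I(v,x_i)$ by $Y(x_i)$. The squared bias is at most $Q(x_i)$ and the variance is $I(x_i)$. Summing gives the first claim. For the second, add such an estimator of $(A-A')v$ to an estimator of $A'v$.

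(c) Write $I(v)=\langle Jv,v\rangle$. Then $0\le J\le1$, and neither $0$ nor $1$ is an eigenvalue. So $V$ is the sum of spectral subspaces $V^{(j)}$, $j\in\mathbb Z$, orthogonal for both $Q$ and $I$, on which

$$(1+\delta)^jQ\le I\le(1+\delta)^{j+1}Q. \tag{7}$$

Take an orthonormal basis $x_i$ of $V$ with each $x_i$ in some $V^{(j)}$. Choose $N$ so that $\sum_{i>N}\|Ax_i\|^2\le\delta^2$. The operator $J$ is invertible on each $V^{(j)}$. Let $V_0$ be the span of $J^{-1}x_i$, $i\le N$, and put

$$A_0v=\sum_{i\le N}I(v,J^{-1}x_i)Ax_i.$$

Then $A_0Pv=\sum_{i\le N}\langle v,x_i\rangle Ax_i$, which gives the second inequality. The projection $P$ preserves each $V^{(j)}$, so (7) gives the first. ∎

**Lemma 2.2** *Let $(\mathbb H,Q,I,A)$ and $(V_n,Q_n,I_n,A_n)$ be Gaussian problems with the same $\mathcal H$, and let $V\subset\mathbb H$ be a closed subspace. Suppose that linear maps $S_n:V\to V_n$ and $T_n:V_n\to\mathbb H$, with $\sup\|T_n\|<\infty$, satisfy the following conditions, where each $o(1)$ is uniform in $v$.*

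*(L) For every $v\in V$, $\ Q_n(S_nv)\to Q(v)$, $\ I_n(S_nv)\to I(v)$ and $A_nS_nv\to Av$.*

*(U1) $Q(T_nv)\le(1+o(1))Q_n(v)$.*

*(U2) $I(PT_nv)\le(1+o(1))I_n(v)$ whenever $P$ is the $I$-orthogonal projection onto a fixed finite-dimensional subspace of $V$.*

*(U3) $\operatorname{dist}(T_nv,V)\le o(1)\|v\|$ and $\|A_n-AT_n\|_{HS}\to0$.*

*Then $\rho(V_n,A_n)\to\rho(V,A)$.*

**Proof** Take $V_0,P,A_0$ from Lemma 2.1(c) for the problem on $V$, and put $\rho_0=\rho(V_0,A_0)$. Part (a), applied to the inclusion and to $P$, gives

$$\rho_0\le\rho(V,A_0P)\le(1+\delta)\rho_0.$$

By (b), $\rho_0\to\rho(V,A)$ as $\delta\to0$.

The convergence in (L) is uniform on the unit sphere of $V_0$. Hence $\rho(V_0,A_nS_n)\le(1+o(1))\rho(V_n,A_n)$ by (a), and (b) yields

$$\liminf\rho(V_n,A_n)^{1/2}\ge\rho_0^{1/2}-\delta.$$

For the upper bound, regard $P$ as the $I$-orthogonal projection of all of $\mathbb H$ onto $V_0$. Its restriction to $V$ has another extension $\widetilde P:\mathbb H\to V_0$ with $Q(\widetilde Pv)\le(1+\delta)Q(v)$. To get it, first project onto the closure of $V$ in the $Q$-completion of $\mathbb H$. Since $\widetilde P-P$ vanishes on $V$, (U3) gives $\|(\widetilde P-P)T_n\|\to0$.

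Each coordinate of $(\widetilde P-P)T_n$ therefore has the form $Q_n(\cdot,x)+I_n(\cdot,x)$ with $\|x\|\to0$. Thus $(\widetilde P-P)T_n=X_n+X_n'$, where

$$\|X_nv\|^2\le o(1)Q_n(v),\qquad\|X_n'v\|^2\le o(1)I_n(v).$$

Put $R_n=\widetilde PT_n-X_n=PT_n+X_n'$. The first expression and (U1) give $Q(R_nv)\le(1+\delta+o(1))Q_n(v)$. The second and (U2) give $I(R_nv)\le(1+o(1))I_n(v)$. By (a),

$$\rho(V_n,A_0R_n)\le(1+\delta+o(1))\rho_0.$$

Moreover, by (U3) the operator

$$A_n-A_0R_n=(A_n-AT_n)+(A-A_0P)T_n-A_0X_n'$$

has Hilbert–Schmidt norm at most $\delta\sup\|T_n\|+o(1)$. Apply (b) and let $\delta\to0$. ∎

We use three classical facts about smooth domains.

**(H1)** An element of $H^2$ that vanishes on a boundary set of positive length is zero. Every $F\in H^2$ satisfies $|F(z)|\le C\|F\|\operatorname{dist}(z,\partial\Omega)^{-1/2}$. Its local primitives are continuous up to the boundary and absolutely continuous on it (Duren (1970)).

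**(H2)** The orthogonal complement of $H^2$ in $L_2(\partial\Omega)$ is $\{\overline{\nu H}:H\in H^2\}$ (Bell (2016), Chapter 4).

**(H3)** For real $e\in L_2(\partial\Omega)$ with zero integral, the Neumann problem $\partial_\nu v=e$ has a harmonic solution with $f_v\in H^2$ and $\|f_v\|\le C\|e\|$. This follows from the ellipticity of the Dirichlet-to-Neumann operator (Taylor (2011), Chapter 7).

We also need suitable paths. For $z\in\Omega$ and $0<\delta<1-h(z)$, consider the component of $\{h<h(z)+\delta\}$ containing $z$. Its boundary meets $\Gamma$. Otherwise $h$ would equal $h(z)+\delta$ at all but finitely many of its boundary points, and would be constant. So $z$ can be joined to $\Gamma$ inside this set by a polygonal path ending with a normal segment. We call it a *$\delta$-path*. By (H1), along such a path $\int|G|\,|dz|\le C\|G\|$ for all $G\in H^2$.

**Lemma 2.3** *If $u\in\mathcal U$ and $f_u=E_tF$, then uniformly in $z\in K$*

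$$u(z)=\frac1t\operatorname{Re}\frac{E_t(z)F(z)}{g'(z)}+O\big(t^{-2}e^{th(z)}\|F\|\big).$$

**Proof** Follow the line of steepest descent of $h$ from $z$ until $h$ has dropped by $\delta$. For a small fixed $\delta$ these lines stay in a compact subset of $\Omega\setminus\mathcal C$. Cover their end points by finitely many discs on which $h$ varies by less than $\delta/4$. Continue to the centre of a disc, and then along a $\delta/4$-path.

Up to sign, $u(z)$ is the real part of the integral of $E_tF\,dz$ over the whole path. By (4), everything after the descent line contributes $O(e^{t(h(z)-\delta/2)}\|F\|)$. On the descent line write $E_t=e^{tg}\prod_j(z-a_j)^{-\alpha_j(t)}$ and integrate by parts once. The boundary term at $z$ is the stated main term, and the other boundary term is exponentially smaller. The remaining integral is $O(t^{-1}\|F\|\int e^{th}|dz|)=O(t^{-2}e^{th(z)}\|F\|)$. ∎

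The next lemma explains condition (5). The integral of $du$ from one point of $\Gamma$ to another must vanish, and this is a genuine restriction when the path has to cross a saddle of $h$.

**Lemma 2.4** *There are bounded real-linear surjections $\Lambda_{\alpha,\eta}:H^2\to\mathbb R^q$, norm-continuous in $(\alpha,\eta)$, with kernels $V_\eta$. There are also real-linear maps $\Lambda_t:H^2\to\mathbb R^q$ such that, as $t\to\infty$,*

*(i) $\|\Lambda_t-\Lambda_{\alpha(t),\eta(t)}\|\to0$;*

*(ii) $\Lambda_t(f_u/E_t)=0$ for all $u\in\mathcal U$;*

*(iii) $|\Lambda_t(G/E_t)|\le o(1)\|G\|$ uniformly in $G\in H^2$.*

**Proof** Let $b$ be a zero of $g'$ of order $n-1$. Choose a local coordinate $\zeta$ with $g=g(b)-\zeta^n$, and put

$$H(\zeta)=F\,\frac{dz}{d\zeta}\prod_j\Big(\frac{z-a_j}{b-a_j}\Big)^{-\alpha_j}=\sum_{r\ge1}H_r\zeta^{r-1}.$$

As the components of $\Lambda_{\alpha,\eta}F$ belonging to $b$, take

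$$\eta_bH_r\quad(1\le r<n/2),\qquad\text{and}\qquad2\operatorname{Re}(\eta_bH_{n/2})\quad\text{if } n \text{ is even}. \tag{8}$$

These are $n-1$ real functionals, so there are $q$ in all. They are jointly surjective by polynomial interpolation.

Up to a holomorphic factor equal to $1$ at $b$, the differential $\eta_b^2F^2dz/g'$ equals $-n^{-1}\eta_b^2H^2\zeta^{1-n}d\zeta$. It has at most a simple pole exactly when $H_r=0$ for $r<n/2$. The residue is then $0$ for odd $n$, and $-(\eta_bH_{n/2})^2/n$ for even $n$. Hence the kernel is $V_\eta$.

For $0\le l<n$, let $\gamma_l$ start at $b$, follow the ray $\zeta=se^{2\pi il/n}$ for $0\le s\le s_0$, and continue along an $s_0^n/2$-path. Take $\alpha=\alpha(t)$. Near $b$ we have $E_tF\,dz=E_t(b)e^{-t\zeta^n}H(\zeta)d\zeta$. With $d_r=\int_0^\infty s^{r-1}e^{-s^n}ds$, Taylor's formula gives

$$\int_{\gamma_l}E_tF\,dz=E_t(b)\Big[\sum_{r=1}^nd_rt^{-r/n}e^{2\pi ilr/n}H_r+O(t^{-1-1/n}\|F\|)\Big].$$

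Define the components of $\Lambda_tF$ belonging to $b$ by

$$\frac{2t^{r/n}}{nd_r|E_t(b)|}\sum_{l=0}^{n-1}e^{-2\pi ilr/n}\operatorname{Re}\int_{\gamma_l}E_tF\,dz,\qquad1\le r\le n/2.$$

This quantity equals

$$\eta_b(t)H_r+\frac{d_{n-r}}{d_r}\,t^{(2r-n)/n}\,\overline{\eta_b(t)H_{n-r}}+O(t^{-1/n}\|F\|),$$

and comparison with (8) proves (i). If $E_tF=f_u$, the real part of every integral is $-u(b)$, which proves (ii). Finally, $\int_{\gamma_l}G\,dz=O(\|G\|)$, while $|E_t(b)|$ grows exponentially because $h(b)>0$. This proves (iii). ∎

**Proof of Theorem 2.1** We first treat the limit risk, and then check the hypotheses of Lemma 2.2 for the lower and the upper bound.

*Continuity and positivity.* Let $\sigma_n\to\sigma$. By Skorokhod's theorem, the laws $\lambda_n$ and $\lambda$ are realized by random variables that converge almost surely on one probability space. Regard all the targets as elements of the space $\mathcal H$ of square integrable random variables. Point evaluations on $K$ are norm-continuous on $H^2$. Dominated convergence therefore gives

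$$\|A_{\sigma_n}-A_\sigma\|_{HS}\to0. \tag{9}$$

By Lemma 2.4, the orthogonal projections onto $V_{\eta_n}$ converge in norm to the projection onto $V_\eta$. So Lemma 2.2 applies, with these projections as $S_n$ and the inclusions into $H^2$ as $T_n$. This proves continuity.

If $(z,\theta)$ lies in the support of $\lambda$, some polynomial vanishing to high order on $\mathcal C$ has $\theta F(z)=1$. Thus $A_\sigma\ne0$ on $V_\eta$, and a one-dimensional subproblem gives $\rho(\sigma)>0$.

*Renormalization.* By compactness, it now suffices to prove $r_\varepsilon/c_\varepsilon\to\rho(\sigma)$ along every sequence with $\sigma_t\to\sigma=(\alpha,\eta,\lambda)$. Write $Q,I,A,\Lambda$ for the limit objects, and realize $\lambda_t$ and $\lambda$ on one probability space as above.

Discarding the part of (2) that is independent pure noise, we obtain a Gaussian problem on $\mathcal U$ with

$$Q_t(u)=\frac1D\int_\Sigma|f_u|^2w\,ds,\qquad I_t(u)=\frac1{\varepsilon^2}\int_\Gamma\varphi^2w\,ds,\qquad A_tu=\frac{\sqrt2\,t}{\varepsilon}|g'|e^{-th}u\in L_2(\mu_t).$$

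Its minimax risk is $r_\varepsilon/c_\varepsilon$. Put $T_tu=\sqrt2f_u/(\varepsilon E_t)$. By (3) and (4),

$$Q_{\alpha(t)}(T_tu)=Q_t(u),\qquad I_{\alpha(t)}(T_tu)=2I_t(u). \tag{10}$$

In particular, the maps $T_t$ are uniformly bounded. Lemma 2.3 says that

$$A_tu(z)=A_{\sigma_t}T_tu(z,\theta_t(z))+O(t^{-1}\|T_tu\|)$$

uniformly on $K$. Together with (9), this gives

$$\|A_t-AT_t\|_{HS}\to0. \tag{11}$$

If $H_t$ is bounded in $H^2$, then $H_t/E_t$ is bounded in $H^2$ and tends to zero at every point of $\Omega$. Hence

$$H_t/E_t\to0\quad\text{weakly in }L_2(\partial\Omega). \tag{12}$$

Take $H_t=1/E_t$, and note that $\overline{E_t}=m_{\alpha(t)}/E_t$ on $\Gamma$. Since $E_t$ is uniformly bounded there, $\int_\Gamma aE_t^2ds\to0$ for every $a\in L_1(\Gamma)$. Consequently, for $F\in H^2$,

$$2\int_\Gamma[\operatorname{Re}(\nu E_tF)]^2w\,ds\to I(F). \tag{13}$$

*Lower bound.* To verify (L), we correct $E_tF$ so that it becomes $f_u$ for some $u\in\mathcal U$. For $F\in H^2$ let $\chi_t=\bar\nu^2\,\overline{E_tF}\,\mathbf 1_\Gamma$, and let $G_t^0$ be its orthogonal projection onto $H^2$. By (H2) and (12),

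$$\|\chi_t-G_t^0\|=\sup_{\|H\|\le1}\Big|\int_\Gamma\overline{\nu F}\,m_{\alpha(t)}\frac H{E_t}\,ds\Big|\to0.$$

Thus $\nu(E_tF+G_t^0)=2\operatorname{Re}(\nu E_tF)+o(1)$ in $L_2(\Gamma)$.

Let $e_t$ be the imaginary part of the left side. Extend it by a constant on $\Sigma$ so that its integral is zero, and solve $\partial_\nu v=e_t$ by (H3). Put $G_t=G_t^0-if_v$ and $B_tF=E_tF+G_t$. The maps $F\mapsto G_t$ are real-linear and uniformly bounded on $H^2$, and

$$\nu B_tF\ \text{ is real on }\Gamma,\qquad\nu B_tF-2\operatorname{Re}(\nu E_tF)\to0\ \text{ in }L_2(\Gamma). \tag{14}$$

Let $X$ be the real space of $f\in H^2$ with $\nu f$ real on $\Gamma$, and let $X_0=\{f_u:u\in\mathcal U\}$. We claim that for large $t$

$$X_0=\{f\in X:\Lambda_t(f/E_t)=0\}. \tag{15}$$

Suppose that $\Gamma$ contains $c$ entire curves, and let $f\in X$. The periods of $\operatorname{Re}(f\,dz)$ over those curves vanish, and all $p+1$ boundary periods sum to zero. So $p-c$ linear conditions ensure a single-valued primitive. The primitive is constant on each of the $k+c$ components of $\Gamma$, and $k+c-1$ further conditions make these constants equal. Hence $X_0$ has codimension at most $q$ in $X$.

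On the other hand, by Lemma 2.4(i) and (iii), the maps $\widetilde\Lambda_tF=\Lambda_t(B_tF/E_t)$ converge in norm to $\Lambda$. They are therefore surjective for large $t$. As $B_tF\in X$, the right side of (15) has codimension exactly $q$ in $X$. It contains $X_0$ by Lemma 2.4(ii), and (15) follows.

Fix a complement of $V_\eta$ in $H^2$. For $F\in V_\eta$ and large $t$, it contains a unique $F_t'$ with $\widetilde\Lambda_t(F+F_t')=0$. This element is linear in $F$ and tends to zero. By (15) we may define $S_tF=u\in\mathcal U$ through

$$f_u=\frac\varepsilon{\sqrt2}B_t(F+F_t').$$

Then $T_tS_tF=F+F_t'+G/E_t$, with $G$ bounded in $H^2$. This converges to $F$ in $L_2(\Sigma)$ by (4), and weakly in $H^2$ by (12). So (10) gives $Q_t(S_tF)\to Q(F)$, while (13) and (14) give $I_t(S_tF)\to I(F)$. Finally, (11) and the compactness of $A$ give $A_tS_tF\to AF$. This proves (L).

*Upper bound.* Condition (U1) follows from (10). By Lemma 2.4(i) and (ii),

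$$\operatorname{dist}(T_tu,V_\eta)\le C|(\Lambda-\Lambda_t)T_tu|\le o(1)\|T_tu\|,$$

which with (11) gives (U3).

It remains to remove the factor $2$ in (10). Since $f_u=\bar\nu\varphi$ on $\Gamma$, for every $G\in H^2$ we have the identity

$$I_{\alpha(t)}(T_tu,G)=\frac{\sqrt2}\varepsilon\int_\Gamma\varphi\operatorname{Re}(\nu E_tG)\,w\,ds.$$

Let $G$ range over a fixed finite-dimensional space, with $I(G)=1$. By the Cauchy–Schwarz inequality and (13), the absolute value of the right side is at most $(1+o(1))I_t(u)^{1/2}$, uniformly in $G$ and $u$. By (10), replacing $I_{\alpha(t)}$ by $I$ on the left changes it by $o(1)I_t(u)^{1/2}$. Taking the supremum over $G$ proves (U2). Lemma 2.2 now gives both relations (6). ∎

**Remark 2.1** The map $z\mapsto e^{2\pi iz}$ takes the periodic strip of height $L$ to an annulus. There $\Gamma$ is the unit circle, $w=2\pi|z|$, $q=0$, and $\mu$ is the uniform probability on $|z|=e^{-2\pi y}$. This is case (A) of Section 3. Put $W=\lceil t/(2\pi L)\rceil$. The Laurent coefficients of $F$ turn our limit problem into the model (8)–(10) of Golubev & Khasminskii (2001), with noise level $\varepsilon(2D)^{-1/2}e^{2\pi LW}$. Then (6) says that $r_\varepsilon$ is equivalent to the risk of that model multiplied by

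$$\frac{D}{8\pi^2W^2}\,e^{4\pi(y-L)W}.$$

This is their Theorem 2.1. Their formula (14) has $D$ in place of $2D$, which their (11) shows to be a misprint.

**Remark 2.2** The upper bound is constructive. Along a sequence on which $\sigma_t$ converges, it attains $r_\varepsilon$ asymptotically within any prescribed factor greater than one. The estimator is the sum of a linear estimator and a function of a fixed finite number of linear statistics.

## 3 Properties of the limit minimax risk

We begin with the comparison of the two risks. For linear functionals, improvements on linear minimax estimators go back to Sacks & Strawderman (1982).

**Theorem 3.1** *In every Gaussian problem with $A\ne0$, $\ \rho<\rho^{lin}$. Consequently, under the assumptions of Theorem 2.1,*

$$\liminf_{\varepsilon\to0}r_\varepsilon^{lin}/r_\varepsilon>1.$$

**Proof** The maximal risk of $LY$ is weakly lower semicontinuous and coercive in $L$, so a best linear estimator exists. Let $b_0<\infty$ be the supremum of the norm of its bias.

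We first show that $L\ne0$. Otherwise $\rho^{lin}=b_0^2>0$. Apply Lemma 2.1(c) with $\delta=b_0/2$. The vector $A_0Pv$ has an unbiased linear estimator, and by Lemma 2.1(b) the remainder has one with bias at most $\delta$. Their sum $L_1Y$ has bias at most $b_0/2$. For small $\gamma>0$, the risk of $\gamma L_1Y$ is then at most

$$(1-\gamma/2)^2b_0^2+\gamma^2\|L_1\|_{HS}^2<b_0^2,$$

a contradiction.

Hence some subspace $V^{(j)}$ from (7) contains an $x$ with $I(x)=1$ and $y=Lx\ne0$. The statistic $Y(x)$ is normal with unit variance. By (7), its mean $m=I(v,x)$ is bounded on $\{Q\le1\}$. Choose $a>b_0/\|y\|$ and consider the estimator

$$LY-\gamma e^{aY(x)}y.$$

The covariance of $Y(x)$ and $\langle LY,y\rangle$ is $\|y\|^2$. So the risk of this estimator differs from that of $LY$ by

$$-2\gamma e^{am+a^2/2}\big(\langle Lv-Av,y\rangle+a\|y\|^2\big)+\gamma^2\|y\|^2e^{2am+2a^2}.$$

The bracket is at least $\|y\|(a\|y\|-b_0)>0$. For small $\gamma>0$ the difference is therefore negative and bounded away from zero on $\{Q\le1\}$. This proves $\rho<\rho^{lin}$. The second claim follows from Theorem 2.1 and the compactness of $\mathcal S$. ∎

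When $A$ is a linear functional, it is known that

$$\rho^{lin}=\|A\|^2,\qquad\rho\ge0.8\|A\|^2 \tag{16}$$

(Ibragimov & Khasminskii (1984)). To see this in our notation, restrict $v$ to the line through the vector representing $A$. The result is a bounded normal mean problem with linear minimax risk $\|A\|^2$, matching Lemma 2.1(b). In that problem the ratio of the two risks is at most $1.25$ (Donoho, Liu & MacGibbon (1990)).

For two natural kinds of loss, the phase $\theta_t$ averages out.

**(A)** The measure $\mu$ is carried by a level line of $h$ and is absolutely continuous with respect to arc length.

**(B)** The measure $\mu$ is arc length on a smooth compact curve on which $h$ attains its maximum at a single point $z$. This point is not an end point, and $\partial_s^2h(z)=-\beta<0$.

In both cases $\lambda_t$ converges to the product $\lambda_*$ of a measure $\mu_*$ on $K$ and the uniform law on $\mathbb T$. In case (A), $\mu_t=\mu_*$ does not depend on $t$. Locally $\theta_t$ is $e^{it\operatorname{Im}g}$ times a factor from a compact family of continuous functions, and $\operatorname{Im}g$ is a regular parameter on the line. So the Riemann–Lebesgue lemma applies to every nonzero power of $\theta_t$.

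In case (B), $\mu_*=\delta_z$. After the substitution $s=x/\sqrt t$, the law of $x$ tends to a Gaussian one in total variation. The phase is a constant plus $c_1\sqrt t\,x+c_2x^2+o(1)$, with $|c_1|=|\nabla h(z)|\ne0$. The same lemma applies.

For a single arc the geometry separates completely from the statistics. Let $0<y<1$ and $d\in\{1,2\}$. Suppose that $\psi\in L_2(\mathbb R;\mathbb R^d)$ is observed in standard white noise and that $\int e^{2x}|\psi|^2dx\le1$. Let $\kappa_d(y)$ be the minimax quadratic risk for estimating

$$\Big(\frac{2\sin\pi y}{\pi d}\Big)^{1/2}\int e^{yx}\psi(x)\,dx.$$

Define also

$$S(z)=\sup\Big\{|F(z)|^2:F\in H^2,\ \int_{\partial\Omega}|F|^2w\,ds\le1\Big\}.$$

For $w=1$, the value $1/(2\pi S(z))$ is the conformal radius of a simply connected $\Omega$ at $z$.

**Theorem 3.2** *Let $\Omega$ be simply connected and let $\Gamma$ be a single arc. For $z\in\Omega$ put $y=h(z)$ and*

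$$M_\varepsilon=\frac{S(z)}{|\nabla h(z)|^2}\,\frac{\varepsilon^2}{2t^2}\Big(\frac{2D}{\varepsilon^2}\Big)^y.$$

*If $\mu=\delta_z$, then $r_\varepsilon\sim\kappa_1(y)M_\varepsilon$ and $r_\varepsilon^{lin}\sim M_\varepsilon$, where $0.8\le\kappa_1(y)<1$.*

*In case (B), with maximum at $z$,*

$$r_\varepsilon\sim\kappa_2(y)\sqrt{\frac\pi{\beta t}}\,M_\varepsilon,\qquad r_\varepsilon^{lin}\sim2^{-y}\sqrt{\frac\pi{\beta t}}\,M_\varepsilon,$$

*where $0<\kappa_2(y)<2^{-y}$.*

**Proof** Here $p=q=0$, so the parameter space is all of $H^2$. After a rotation of $F$, the limit target is $\operatorname{Re}F(z)$ in the first case. In the second it is equivalent to $F(z)/\sqrt2$.

We use a spectral representation in the spirit of Rosenblum (1965). Regard $H^2$ as a complex Hilbert space with squared norm $Q+I$. Write $I(F)=\langle JF,F\rangle$ and $F(z)=S(z)^{1/2}\langle F,e\rangle$, where $\|e\|=1$. For $a,b>0$, the substitution $F=a^{-1/2}(a/b)^{g/2}G$ turns $aI(F)+bQ(F)$ into $\|G\|^2$. Therefore

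$$\langle(aJ+b(1-J))^{-1}e,e\rangle=\frac1{S(z)}\sup_F\frac{|F(z)|^2}{aI(F)+bQ(F)}=a^{y-1}b^{-y}.$$

On the other hand,

$$\frac{2\sin\pi y}\pi\int\frac{e^{2yx}\,dx}{a+be^{2x}}=a^{y-1}b^{-y}. \tag{17}$$

A measure is determined by its Stieltjes transform. Hence the spectral measure of $J$ at $e$ is the image of

$$\frac{2\sin\pi y}{\pi}\,\frac{e^{2yx}}{1+e^{2x}}\,dx$$

under $x\mapsto(1+e^{2x})^{-1}$. By the spectral theorem, the cyclic subspace of $e$ is identified with a space of functions $\psi:\mathbb R\to\mathbb C$ on which

$$I=\int|\psi|^2dx,\qquad Q=\int e^{2x}|\psi|^2dx,\qquad F(z)=\Big(\frac{2S(z)\sin\pi y}\pi\Big)^{1/2}\int e^{yx}\psi\,dx.$$

Projection onto this subspace preserves $F(z)$ and increases neither form. In the first case $\operatorname{Im}\psi$ can be discarded in the same way. By Lemma 2.1(a), the limit risks are $S(z)\kappa_1(y)$ and $S(z)\kappa_2(y)$. In the first case $c_\varepsilon=M_\varepsilon/S(z)$. In the second, Laplace's method supplies the additional factor $\sqrt{\pi/(\beta t)}$.

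It remains to compute the linear risks. Put $\ell(x)=(2\sin(\pi y)/\pi)^{1/2}e^{yx}$. By convexity and averaging over the orthogonal group of $\mathbb R^d$, it is enough to consider scalar kernels $l$. By (17), the linear minimax risk is

$$\frac1d\min_l\int\big[d\,l^2+e^{-2x}(\ell-l)^2\big]dx=\frac1d\int\frac{\ell^2\,dx}{d^{-1}+e^{2x}}=d^{-y}.$$

The bounds on $\kappa_d$ follow from (16) and Theorem 3.1. ∎

The last theorem describes the oscillation produced by holes and critical points. Fix values of $\arg(b-a_j)$, and hence of $\operatorname{Im}g(b)$, for $b\in\mathcal C$.

**Theorem 3.3** *(i) Under the assumptions of Theorem 2.1, in cases (A) and (B),*

$$r_\varepsilon/c_\varepsilon=\Psi(t)+o(1),$$

*where $\Psi$ is a positive continuous quasi-periodic function. Its frequencies are generated by the numbers $2\pi\omega_j$ and $\operatorname{Im}g(b)$, $b\in\mathcal C$.*

*(ii) Let $\Omega$ be the unit disc, let $\Gamma=-\Gamma$ consist of two arcs, and take $w=1$ and $\mu=\delta_z$. Suppose that $\tau=\operatorname{Im}(g(z)-g(0))\ne0$. Then, for a constant $\tau_0$,*

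$$\frac{r_\varepsilon^{lin}}{c_\varepsilon}=\frac1{2\pi}\Big[\frac1{1-|z|^2}-\cos^2(\tau t+\tau_0)\Big]+o(1),$$

*and*

$$\frac{\limsup r_\varepsilon/c_\varepsilon}{\liminf r_\varepsilon/c_\varepsilon}\ge\frac{0.8}{|z|^2}.$$

*In particular, $r_\varepsilon/c_\varepsilon$ has no limit if $|z|^2<0.8$.*

**Proof** (i) The limit problem and the proof of continuity make sense for all $\alpha\in\mathbb R^p$. For $\phi\in\mathbb R^{\mathcal C}$ put

$$R(\alpha,\phi)=\rho(\alpha,\eta,\lambda_*),\qquad\eta_b=\exp i\Big(\phi_b-\sum_j\alpha_j\arg(b-a_j)\Big).$$

The loss is $\frac12\int|\widehat F-F|^2m_\alpha d\mu_*$. Multiplication of $F$ by $z-a_j$ therefore carries the problem, including condition (5), onto the one with $\alpha_j$ increased by $1$ and the same $\phi$. So $R$ is continuous, $1$-periodic in each $\alpha_j$, and $2\pi$-periodic in each $\phi_b$.

The pair $(\alpha(t),\eta(t))$ corresponds to $\phi_b=t\operatorname{Im}g(b)$. By uniform continuity on $\mathcal S$, the claim holds with $\Psi(t)=R(t\omega,(t\operatorname{Im}g(b))_b)$.

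(ii) Here $q=1$ and $h$ is even, so $0$ is the only critical point, and it is simple. Condition (5) reads $\operatorname{Re}(\theta_0F(0))=0$, where $\theta_0$ is $e^{it\operatorname{Im}g(0)}$ times a unimodular constant. The target is $\operatorname{Re}(\theta F(z))$, where $\theta$ is $e^{it\operatorname{Im}g(z)}$ times such a constant.

Let $k_z(\zeta)=[2\pi(1-\bar z\zeta)]^{-1}$ be the Szegő kernel. The two functionals are represented by $\bar\theta_0k_0$ and $\bar\theta k_z$. The squared norm of the second on the kernel of the first is

$$\frac1{2\pi}\Big[\frac1{1-|z|^2}-\cos^2\arg(\theta/\theta_0)\Big].$$

By (16) and Theorem 2.1, this gives the formula for $r_\varepsilon^{lin}$. The minimum of this expression is $|z|^2$ times its maximum, and both are attained for arbitrarily large $t$. Since $0.8\rho^{lin}\le\rho\le\rho^{lin}$, the remaining assertions follow. ∎
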